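# Near-Exact Worst-Case Bounds on the Number of Tracks in the Train Marshalling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Train Marshalling Problem, the $n$ railcars of a train must be grouped into $t$ blocks, one per destination, on as few classification tracks as possible. Falsafain and Tamannaei, who compute the optimum by dynamic programming, use the a priori bound $\min\{t,\lceil n/4+1/2\rceil\}$ and point out the benefit of a tighter one. We determine how far this bound can be lowered. Let $H$ be the sum of the reciprocals of the block sizes. For every list of sizes, some train needs at least $t+1-\lceil H\rceil$ tracks. Conversely, for every fixed finite $p\ge1$, no train needs more than $t+1-H$ tracks plus a constant times the $\ell_p$-norm of these reciprocals. Now let $m=\lfloor n/t\rfloor$ and $h=((2m+1)t-n)/(m(m+1))$. The worst case for given $n$ and $t$ always lies in $(t-h,\,t-h+7/3]$. For every fixed $\varepsilon>0$, it equals $t+1-\lceil h\rceil$ unless $h$ exceeds an integer by only $O(m^{\varepsilon-1})$. The exponent cannot be lowered below $-1$.

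## I. Introduction

A shunting yard sorts a freight train by sending its railcars, one at a time, to parallel classification tracks, and then joining the contents of the tracks in order. The railcars bound for one destination form a *block*. The Train Marshalling Problem (TMP) asks for the least number $k_{\rm opt}$ of tracks with which every block can be made contiguous. Throughout, $n$ is the number of railcars and $t$ is the number of destinations.

Dahlhaus et al. [2] proved that the TMP is NP-hard and that $k_{\rm opt}\le\lceil n/4+1/2\rceil$. Bounds that depend on the arrangement of the railcars were studied in [3]. Brueggeman et al. [4] gave an algorithm that is exponential only in the number of tracks. Rinaldi and Rizzi [5] solved the decision version by inclusion-exclusion. Falsafain and Tamannaei [1] then found a dynamic program that computes $k_{\rm opt}$ in $O(nt2^t)$ time. They compare it with a binary search that calls the algorithm of [5] below the bound

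$$U=\min\{t,\lceil n/4+1/2\rceil\},$$

and they observe that a smaller bound would save calls. This leads to the question of how small a valid bound can be.

The question turns out to be related to words that contain every permutation of $t$ letters as a subsequence; see [6] for a survey. Newey [7] constructed such words of length $t^2-2t+4$ for all $t\ge3$, and shorter ones are known for large $t$ [8]. Recognizing them is coNP-complete [9]. The earlier result closest to ours is due to Kleitman and Kwiatkowski [10], who showed that their length is at least $t^2-O(t^{7/4+\varepsilon})$. With Lemma 1 below, this gives $k_{\rm opt}\le t+1-t^2/n+O(t^{7/4+\varepsilon}/n)$. However, no estimate of the length alone answers our question, because the true worst case can differ from $t-t^2/n$ by a constant fraction of $t$.

In this paper, we show that the governing quantity is $H=\sum_B1/|B|$, where the sum is over the blocks. For every finite $p\ge1$ there is a constant $C_p$ such that every train satisfies

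$$k_{\rm opt}\le t+1-H+C_p\Big(\sum_B|B|^{-p}\Big)^{1/p}.\tag{1}$$

In the other direction, every list of block sizes is realized by a train with $k_{\rm opt}\ge t+1-\lceil H\rceil$. We also prove that $H\ge2$ forces $k_{\rm opt}<t$, and that the constant $2$ is best possible.

Let $U^*(n,t)$ be the largest value of $k_{\rm opt}$ for given $n\ge t$. This is the best possible replacement for $U$. Put

$$m=\lfloor n/t\rfloor,\qquad h=\frac{(2m+1)t-n}{m(m+1)}.$$

We prove that $U^*(n,t)\le t-h+7/3$ and that, for every $\varepsilon>0$,

$$t+1-\lceil h\rceil\ \le\ U^*(n,t)\ \le\ t+1-\big\lceil h-C_\varepsilon m^{\varepsilon-1}\big\rceil,\tag{2}$$

where $C_\varepsilon$ depends on $\varepsilon$ only. These results concern the value that the dynamic program of [1] computes, not its running time. The constants $C_p$ and $C_\varepsilon$ are large, and we do not estimate them.

The paper is organized as follows. Section II restates the TMP in terms of words. Section III gives the extremal trains and the two bounds with explicit constants. Section IV proves (1) and (2). Section V compares the bounds with $U$, and Section VI concludes.

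## II. Notations and Problem Statement

We follow the notation of [1]. Thus $[N]=\{1,\dots,N\}$, and an instance is a triple $(n,t,\mathcal B)$, where $\mathcal B=\{B_1,\dots,B_t\}$ is a partition of $[n]$. The sequence $A(n)$ consists of infinitely many *segments* $\langle1,\dots,n\rangle$. In Knuth's formulation of the TMP [1], [2], each railcar is placed at one of its copies in $A(n)$ so that the blocks follow one another without interleaving. The least possible number of segments is $k_{\rm opt}$.

We identify the train with the word $w$ whose $i$th letter is the destination of railcar $i$. The word $w^s$ consists of $s$ copies of $w$. For any word $v$, the *factor* $v(y,y']$ consists of the letters in positions $y+1,\dots,y'$. A word is *complete* for a set of letters if every permutation of that set is a subsequence of it. It is then complete for every subset as well. When no set is named, the whole alphabet is meant.

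**Lemma 1.** If $s$ is the least integer for which $w^s$ is complete, then $k_{\rm opt}=t+1-s$.

*Proof.* Extend $w$ periodically to all integer positions, and let ${\rm prv}_a(y)$ be the last position before $y$ that carries $a$. Fix an order $a_1,\dots,a_t$ of the blocks. It is optimal to place each block as early as possible. If the preceding block ends at $e$, then block $a$ occupies the positions carrying $a$ in $(e,e+n]$.

The first block therefore ends at $e_1={\rm prv}_{a_1}(n+1)$. For $i>1$, position $e_{i-1}+n$ carries $a_{i-1}\ne a_i$, so the $i$th block ends at $e_i={\rm prv}_{a_i}(e_{i-1}+n)$. These maps commute with translation by $n$, and hence

$$e_t={\rm prv}_{a_t}\circ\dots\circ{\rm prv}_{a_1}(tn+1).$$

This is where the rightmost embedding of $a_t\cdots a_1$ in the positions up to $tn$ begins. Thus, for $0\le k\le t$, we have $e_t>kn$ exactly when $a_t\cdots a_1$ is a subsequence of $w^{t-k}$. It follows that $k_{\rm opt}>k$ exactly when $w^{t-k}$ is complete. ∎

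**Example 1.** The first example of [1] is the train $w=ABACABCBC$. It contains every permutation except $CBA$, and $w^2$ is complete. Hence $k_{\rm opt}=3+1-2=2$.

The next lemma is a classical greedy argument. Its main step appears in [10] and is a discrete form of the moving knife of [11].

**Lemma 2.** If a word is complete for a set of $r\ge1$ letters, then one of them occurs at least $r$ times. Together they occur at least $r(r+1)/2$ times.

*Proof.* Among the $r$ letters, take the one whose first occurrence is latest. The rest of the word after that occurrence is complete for the other $r-1$ letters, each of which has already occurred. The first claim follows by induction. For the second, remove a most frequent letter and repeat. ∎

Say that a set of $r$ blocks *saves* $y$ tracks if, on its own, it can be marshalled on $r-y$ tracks. The savings of disjoint sets add up, since the sets can be given separate tracks. Lemmas 1 and 2 show that

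$$\text{any }yx+1\text{ blocks of size at most }x\text{ save }y\text{ tracks.}\tag{3}$$

We conclude this section with a way of shortening a complete word $v$. A *route* from $y$ to $y'\ge y$ is a sequence of positions $y=y_0,\dots,y_l=y'$ in $\{0,\dots,|v|\}$. Each step is of one of three kinds:

- a *retreat*, where $y_i\le y_{i-1}$;
- a *move* with a letter $a$, where $y_i>y_{i-1}$ and $a$ does not occur strictly between the two positions;
- a *skip* over the factor $v(y_{i-1},y_i]$, where $y_i>y_{i-1}$.

Different moves must have different letters.

**Lemma 3.** Let $v$ be complete for $\Sigma$, and let the word $\Omega$ list each letter of $\Sigma$ once. Suppose that a route from $y$ to $y'$ skips the factors $f_1,\dots,f_k$, and let $X$ be the set of letters of its moves. Then

$$v'=v(0,y]\ \Omega\,f_1\,\Omega\cdots f_k\,\Omega\ v(y',|v|]$$

is complete for $\Sigma\setminus X$.

*Proof.* Put $f_0=v(0,y]$ and $f_{k+1}=v(y',|v|]$. Suppose that a permutation $\tau$ of $\Sigma\setminus X$ is not a subsequence of $v'$. Let $\tau_0$ be its shortest prefix that is not a subsequence of $f_0$. Since $\tau_0$ fits into $f_0\Omega$, the rest of $\tau$ does not fit into the rest of $v'$. Repeating this, we obtain $\tau=\tau_0\cdots\tau_{k+1}$, where no $\tau_i$ is a subsequence of $f_i$.

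Form a permutation of $\Sigma$ as follows. Write $\tau_0$. Then follow the route, writing the letter of each move and writing $\tau_i$ for the $i$th skip. Finally, write $\tau_{k+1}$. By induction on $i$, any embedding of this permutation in $v$ has reached at least position $y_i$ after the part written for the first $i$ steps. So it embeds $\tau_{k+1}$ in $f_{k+1}$, a contradiction. ∎

## III. Extremal Trains and Two Explicit Bounds

We begin with two families of trains that need many tracks.

**Example 2.** Let block sizes $m_1,\dots,m_t$ be given. Give the railcars of block $a$ the times $1/m_a,2/m_a,\dots,1$, and order all railcars by time, breaking ties arbitrarily. In $w^s$, the letter $a$ then occurs at every multiple of $1/m_a$ in $(0,s]$.

To embed a permutation, always pass to the first occurrence of the required letter at a strictly later time. Letter $a$ advances the time by at most $1/m_a$. Hence $w^{\lceil H\rceil}$ is complete, and

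$$k_{\rm opt}\ge t+1-\lceil H\rceil.$$

To apply this for given $n$ and $t$, let

$$g(x)=\frac{2m+1-x}{m(m+1)}.$$

Every train satisfies $\sum_Bg(|B|)=h$, and every positive integer $x$ satisfies

$$1-xg(x)=\frac{(x-m)(x-m-1)}{m(m+1)}\ge0.\tag{4}$$

If all sizes are $m$ or $m+1$, then $H=h$. This proves the lower bound in (2).

**Example 3.** The Zimin words [12] are defined by taking a single letter for $Z_1$ and putting $Z_{j+1}=Z_jzZ_j$ with a new letter $z$. By induction, $Z_j$ is complete, and its letters occur $1,2,\dots,2^{j-1}$ times. Let $Y$ list $m_0s$ further letters once each, and put $w=Z_j(YZ_j)^{m_0}$. The smallest block has size $m_0$, and

$$H=s+\frac{2-2^{1-j}}{m_0+1}.$$

The word $w^s$ has $Z_j(YZ_j)^{m_0s}$ as a subsequence. The latter is complete: the letters of $Y$ cut any permutation into $m_0s+1$ possibly empty runs, and each run fits into $Z_j$. Therefore

$$k_{\rm opt}\ge t+1-H+\frac{2-2^{1-j}}{m_0+1}.$$

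In particular, $m_0=s=1$ gives trains with $k_{\rm opt}=t$ and $H=2-2^{-j}$.

The next two theorems give upper bounds against which these examples can be measured.

**Theorem 4.** Every train satisfies $k_{\rm opt}\le t-h+7/3$.

*Proof.* Put $M=m(m+1)$, and give each block $B$ the value $g(|B|)$. We keep a pool of blocks and run stages $x=1,\dots,2m$. Stage $x$ does three things:

1. It adds the blocks of size $x$ to the pool.
2. If the pool has more than $x$ blocks, it removes $yx+1$ of them, with $y\ge1$ as large as possible. By (3), these save $y$ tracks.
3. It lowers the value of each remaining pool block from $g(x)$ to $g(x+1)=g(x)-1/M$.

If nothing is removed, the total value drops by at most $x/M$. Otherwise at most $x-1$ blocks remain. By (4), the drop is then at most

$$(yx+1)g(x)+\frac{x-1}{M}\le y+\frac{x+m-(x-m)^2}{M}.$$

The total value starts at $h$, and no remaining block has positive value at the end. Write $z_+=\max\{z,0\}$. Then $h$ exceeds the total saving by at most

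$$\frac1M\sum_{x=1}^{2m}\Big(x+\big(m-(x-m)^2\big)_+\Big)\le2+\frac2M\sum_{d\ge1}(m-d^2)_+.$$

Since $d^2\ge3d-2$, each positive term $m-d^2$ is at most the mean of $m+3-3d$, $m+2-3d$ and $m+1-3d$. These triples are disjoint subsets of $\{0,\dots,m\}$. The last sum is therefore at most $M/6$. ∎

**Theorem 5.** If the letters of a complete word occur $d_a$ times each, then $\sum_a1/d_a<2$. Hence every train with $H\ge2$ has $k_{\rm opt}<t$, and $2$ cannot be replaced by a smaller constant.

*Proof.* We use induction on the number of letters. The case of one letter is clear. Let $a$ be a least frequent letter, and put $d=d_a$.

The occurrences of $a$ cut the word into $d+1$ possibly empty factors. Deleting the first or the last of them leaves a word that is complete for the other letters. By Lemma 3, so does replacing any other one by $\Omega$. Over these $d+1$ words, a letter $b\ne a$ occurs $(d\,d_b+d-1)/(d+1)$ times on average. Induction and the convexity of $1/x$ give

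$$\sum_{b\ne a}\frac{d+1}{d\,d_b+d-1}<2.$$

For $d=1$ this is the claim, so let $d\ge2$.

Let $c$ be the letter whose first occurrence is latest, and apply induction to the part of the word after that occurrence. Since $d_c\ge d$,

$$\sum_{b\ne a}\frac1{d_b-1}\le\sum_{b\ne c}\frac1{d_b-1}<2.$$

Average the two inequalities with weights $(d+1)/(2d)$ and $(d-1)/(2d)$, and use convexity again. The result is

$$\sum_{b\ne a}\frac{2d}{(2d-1)d_b}<2,$$

that is, $\sum_{b\ne a}1/d_b<2-1/d$. The remaining claims follow from Lemma 1 and Example 3. ∎

## IV. A Rounding Approach to the Worst Case

Applied to $w^s$, Theorem 5 gives only $k_{\rm opt}<t+1-H/2$. To recover the missing factor of two, we remove many letters at once, along a long route with few skips.

The successive occurrences of a single letter would form an ideal route, except that they repeat the letter. Our first task is to turn a mixture of such trajectories into one route with distinct letters, at almost no extra cost.

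An *arc* has a *tail* $\alpha$ and a *head* $\omega$ in $[G]$, a cost in $[0,1]$, and at most one letter. There is a *break* between consecutive arcs $e,e'$ if $\alpha(e')\ge\omega(e)$.

**Lemma 6.** Fix an integer $J\ge1$, let $\Delta$ be a sufficiently large integer, and put $G=\Delta^J$. Let $e_1,\dots,e_G$ be random arcs, each with finitely many values, over an alphabet of at most $\Delta^{J+4}$ letters. Suppose that for every $i$:

- $\alpha(e_i)$ and $\omega(e_i)$ are each uniform on $[G]$;
- $e_i$ carries any given letter with probability at most $\Delta^{-J-3}$.

Then one can select a value of positive probability for each $e_i$ so that no letter is repeated and

$$\text{total cost}+\text{number of breaks}\le\sum_i\mathbb E\,{\rm cost}(e_i)+J+2.$$

Step 3 of the proof uses the decomposition into spread families that is familiar from work on sunflowers [13], [14].

*Proof.* Round all costs up to multiples of $1/G$. This adds at most $1$ to the total. Put

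$$q=20J,\quad\kappa=q^J,\quad\theta=\frac1{4\kappa^2},\quad M=\lceil\ln^2\Delta\rceil,\quad\delta=M^J\Delta^{-3}.$$

*Step 1: Bundles and chains.* For $0\le j\le J$, cut the index set $[G]$ into consecutive *spans of level $j$*, each of length $\Delta^j$. We define two kinds of objects recursively.

- A *bundle* on the span $\{i\}$ is a value of $e_i$. Its *core* is its set of letters, which has size $0$ or $1$.
- A *chain* on a span of level $j+1$ consists of $\Delta$ bundles with pairwise disjoint cores, one on each subspan of level $j$. These are its *members*, and its core is the union of their cores. Its tail is that of the first member, and its head is that of the last. Its cost is the sum of the members' costs plus the number of breaks between them. Its *type* is the triple (tail, head, cost).
- A *bundle* on a span of level $j+1$ consists of $M$ chains of one type on that span, called its *alternatives*, together with a core. The core is a set of at most $q^{j+1}$ letters that is contained in the core of every alternative. The bundle inherits the common type.

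There are at most $G^2(2G^2+1)\le3G^4$ types. The *support* of an object is the set of letters of all arcs inside it, and it contains the core. An object is a tree of fixed shape, whose nodes we call *addresses*. A bundle of level $J$ has at most $G^2$ addresses.

We now define a random chain and a random bundle on each span of positive level, starting from the given arcs. Two properties will be maintained. First, tails and heads are uniform. Second, the object at any fixed address has the distribution defined for its own span.

*Step 2: Random chains.* Suppose that the random bundles of level $j<J$ are defined, and put $G_j=\Delta^{J-j}$. By the union bound, a given letter lies in the support of such a bundle with probability at most

$$(M\Delta)^j\Delta^{-J-3}\le\delta/G_j.\tag{5}$$

Divide the possible tails and heads into $G_j$ consecutive *cells* of equal size. We build the chain from left to right. If the part already built has its head in cell $c$, the next member will have its tail in cell $c-1$, taken modulo $G_j$.

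Let $\mu$ be the distribution of the part already built, conditioned on its head cell being $c$. Let $\mu'$ be the distribution of the next bundle, conditioned on its tail cell being $c-1$. Two values *conflict* if their cores meet. By (5), any fixed value on either side conflicts with a random value on the other side with probability at most $\Delta\kappa\delta\le1/4$.

We claim that $\mu$ and $\mu'$ have a coupling that avoids conflicts and is pointwise at most $4\,\mu\times\mu'$. Consider the transportation problem with supplies $\mu$, demands $\mu'$, and capacities $4\,\mu\times\mu'$ on the pairs without conflict. By the max-flow min-cut theorem, it suffices that the capacity between any sets $S$ and $S'$ is at least $\mu(S)+\mu'(S')-1$. If this quantity is positive, we may assume by symmetry that $\mu'(S')>1/2$. The capacity is then at least $4\mu(S)(1/2-1/4)=\mu(S)$, which is enough.

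Append the next member by this coupling, for each $c$. Every cell has probability $1/G_j$, so each member has its prescribed distribution. A break can occur only when $c=1$, and so has probability at most $1/G_j$.

Given the earlier members, any value of a member has at most $4G_j$ times its unconditional probability. Consequently,

$$\text{the joint law of any }k\text{ members is at most }(4G_j)^{k-1}\text{ times the product of their laws.}\tag{6}$$

For any fixed set $Z$ of at most $M\Delta\kappa$ letters, (5) and (6) give

$$\Pr[\text{the supports of at least }q\text{ members meet }Z]\le(4\Delta|Z|\delta)^q\le\Delta^{-q/2}=G^{-10}.\tag{7}$$

By (6) with $k=q+1$, the same bound holds if $Z$ is determined by one fixed member and only the other members are counted.

*Step 3: Random bundles.* We partition the chains of each type into classes. Let $E$ be the set of chains of this type that have no class yet. While $\Pr[E]>\theta^{-\kappa}G^{-10}$, choose an inclusion-maximal set $T$ of at most $q^{j+1}$ letters such that

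$$\Pr[E\text{ and }T\subseteq\text{core}]\ge\theta^{|T|}\Pr[E].$$

Such a set exists, because the empty set satisfies the inequality.

We must have $|T|<q^{j+1}$. Otherwise a chain whose core contains $T$ would have at least $q$ members meeting $T$, and the inequality would contradict (7). Make the chains of $E$ whose cores contain $T$ into a class with core $T$. By maximality, each letter outside $T$ lies in the core of a random chain of this class with probability at most $\theta$.

When the process stops, the remaining chains of the type form an *exceptional* class with empty core. All exceptional classes together have probability at most $3\theta^{-\kappa}G^{-6}$.

To draw a bundle of level $j+1$, draw a class according to its probability and take its core. Then draw $M$ chains independently from the chain distribution conditioned on that class. Each alternative has the distribution of Step 2, so both required properties are maintained.

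*Step 4: A good bundle of level $J$.* For a bundle $O$ of positive level, let $Z(O)$ be the union of the cores of its alternatives. Thus $|Z(O)|\le M\Delta\kappa$. Call a chain *separated* from $O$ if the two lie in different members of a common chain. We claim that, with probability $1-O(G^{-4})$, every bundle $O$ of positive level in the random bundle of level $J$ has the following properties.

- (a) Each letter outside the core of $O$ lies in the cores of at most $2\theta M$ of its alternatives.
- (b) Each chain that contains $O$, or is separated from $O$, has at most $q$ members whose supports meet $Z(O)$.

By Hoeffding's inequality [15], property (a) fails at a fixed address with probability at most $3\theta^{-\kappa}G^{-6}+\Delta^{J+4}\exp(-2\theta^2M)$.

For (b), fix the two addresses. If the chain contains $O$, use the remark after (7). If it is separated from $O$, then by (6) their joint law is at most $4G$ times the product law, so (7) bounds the failure probability by $4G^{-9}$. A union bound over the addresses proves the claim.

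Each span of level $j+1$ adds at most $(\Delta-1)/G_j$ expected breaks, and there are $G_j/\Delta$ such spans. So each level adds at most $1$ to the expected cost. Costs lie in $[0,2G]$, so conditioning on (a) and (b) raises the expectation by less than $1$. We may therefore fix a bundle of level $J$ that satisfies (a) and (b) and has cost at most $\sum_i\mathbb E\,{\rm cost}(e_i)+J+2$.

*Step 5: The selection.* We keep a sequence of bundles with disjoint cores whose spans partition $[G]$. It starts as the single bundle just fixed. We repeatedly replace a bundle $O$ of positive level by the members of one of its alternatives. This preserves the total cost plus the number of breaks.

It remains to keep the cores disjoint. The choices made so far form a tree of depth at most $J$, whose leaves are the current bundles. Every chosen chain contains $O$ or is separated from it. If the support of a node meets $Z(O)$, so does the support of its parent. By (b), at most $q^J=\kappa$ current bundles therefore meet $Z(O)$.

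So the cores of the other current bundles contain at most $\kappa^2$ letters of $Z(O)$, and none of these lies in the core of $O$. By (a), they rule out at most $2\theta M\kappa^2=M/2$ alternatives. We choose any other one. The process ends with $G$ arcs whose letters are distinct. ∎

We now apply Lemma 6 to complete words. Fix an integer $p\ge2$, and for $u>0$ define

$$\Psi(u)=\sum_{i=1}^p(1+u)^{-i}=\frac{1-(1+u)^{-p}}{u},\qquad\gamma(u)=-\Psi'(u).$$

The function $\Psi$ is convex and decreasing. Moreover,

$$\frac1{1+u}\le\Psi\le\frac p{1+u},\qquad\frac1{(1+u)^2}\le\gamma\le\frac{p^2}{(1+u)^2},\qquad\Psi-u\gamma=\frac p{(1+u)^{p+1}}.\tag{8}$$

**Lemma 7.** There is a constant $C$, depending only on $p$, with the following property. If the letters of a complete word occur $d_a$ times each, then for every $D>0$,

$$\sum_a\Psi(d_a/D)\le D+C.$$

*Proof.* Let $C=4pC_1$, where $C_1$ is sufficiently large in terms of $p$. Suppose that $v$ is a counterexample with the smallest alphabet.

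The function $\sum_b\Psi(d_b/D)-D$ tends to $0$ as $D\to0$ and to $-\infty$ as $D\to\infty$. We may therefore take $D$ to be a maximizer. Write $u_b=d_b/D$, $\Psi_b=\Psi(u_b)$ and $\gamma_b=\gamma(u_b)$. The derivative vanishes at $D$, so (8) gives

$$\sum_b\gamma_bu_b=D,\qquad p\sum_b(1+u_b)^{-p-1}=\sum_b\Psi_b-D>C.\tag{9}$$

Give each occurrence of $b$ the *weight* $\gamma_b/D$, and let $\lambda$ denote total weight. Then $\lambda(v)=D$. Put $Q=\lambda(\Omega)=\sum_b\gamma_b/D$.

*Step 1: Many letters of similar frequency.* Let $r_i$ be the number of letters with $2^i\le1+u_b<2^{i+1}$. Since $\sum_{i\ge0}2^{-i/2}<4$, (9) shows that $r_j>C_12^{j(p+1/2)}$ for some $j$. Take the least such $j$. Let $\mathcal A$ be the corresponding set of letters, and put $r=r_j$ and $x=2^{-j}$. Every $a\in\mathcal A$ has $x/2\le\Psi_a\le px$.

By Lemma 2, $D^2=\sum_b\gamma_bd_b\ge(x^2/4)(r^2/2)$. Hence $D\ge rx/3$.

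We also need a bound on $Q$. Letters in classes $i>j$ have $u_b\ge1/x$, so by (9) they contribute at most $xD$ to $\sum_b\gamma_b$. By the minimality of $j$,

$$\sum_{i<j}r_i4^{-i}\le C_1\sum_{i<j}2^{i(p-3/2)}\le3rx^2.$$

The classes $i\le j$ thus contribute at most $4p^2rx^2\le12p^2xD$. It follows that $Q\le13p^2x$.

*Step 2: Every route is expensive.* Consider a route across a factor $R=v(y,y']$, with skipped factors $f_1,\dots,f_k$ and a nonempty set $X$ of move letters. Let $n_b$ count the occurrences of $b$ in $R$. For $0\le\beta<1$, put

$$D'=(1-\beta)D,\qquad P_b=\Psi_b+\frac{\gamma_b(n_b-\beta d_b)}{D'},\qquad F=\Omega f_1\Omega\cdots f_k\Omega.$$

If $b$ occurs $z_b$ times in $F$, then it occurs $d_b'=d_b-n_b+z_b$ times in the word of Lemma 3. Deleting the letters of $X$ from that word gives a complete word over a smaller alphabet. Minimality and the tangent of $\Psi$ at $u_b$ yield

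$$D'+C\ge\sum_{b\notin X}\Psi(d_b'/D')\ge\sum_{b\notin X}P_b-\frac{\lambda(F)}{1-\beta}.$$

By (9), we also have $\sum_bP_b>D+C+(\lambda(R)-\beta D)/(1-\beta)$. Subtracting, we obtain

$$\sum_{a\in X}P_a>\beta D+\frac{\lambda(R)-\beta D-\lambda(F)}{1-\beta}.\tag{10}$$

A factor that avoids a letter $a\in\mathcal A$ can be crossed by a single move with $a$. Taking $\beta=0$ in (10) shows that such a factor has weight less than $\Psi_a+Q\le14p^2x$.

*Step 3: Windows and regions.* Put $J=8p$ and $\rho=6(108p^2)^2$. Let $\Delta$ be the largest multiple of $\rho$ with $\rho\Delta^{J+3}\le r$, and put $G=\Delta^J$ and $W=G/\rho$. Since $r>C_1$, the number $\Delta$ is large and $r\le\Delta^{J+4}$. Hence

$$C_1^{1/2}x^{-p}/\rho\ \le\ r^{2p/(2p+1)}/\rho\ \le\ W\ \le\ r/\Delta^3.\tag{11}$$

Let $\nu$ be the largest integer such that $\ell=D/(\nu W+1)$ is at least $27p^2x$. By (11) and $D\ge rx/3$, we have $\nu\ge2$. Also $2Q\le\ell\le54p^2x$.

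Cut $v$ into $\nu W+1$ *windows*. The $i$th window consists of the positions $y$ with $(i-1)\ell<\lambda(v(0,y])\le i\ell$. No position weighs more than $Q$, so the weight of $i$ consecutive windows is within $Q$ of $i\ell$. By Step 2, every window contains every letter of $\mathcal A$.

Group the first $\nu W$ windows into $\nu$ *regions* of $W$ consecutive windows, and set $\beta=1/\nu$. Then $W\ell\le\beta D\le W\ell+\ell/2$. Every region $R$ has $\lambda(R)\ge\beta D-\ell$.

Suppose that a route across $R$ has $k$ skips, each within two consecutive windows. Then $\lambda(F)\le\ell/2+3\ell k$, and (10) gives

$$\sum_{a\in X}P_a+6\ell k>\beta D-3\ell.\tag{12}$$

This also holds if $X$ is empty, because the skips then cover $R$.

*Step 4: A cheap route.* Fix a region $R$. For each $a\in\mathcal A$ we define a trajectory of $G$ rounds, with $\rho$ rounds per window. In each window, the trajectory goes from the first $a$ of that window to the first $a$ of the next one.

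- If $a$ occurs at most $\rho$ times in the window, the trajectory moves from each occurrence to the next.
- Otherwise it skips to the last occurrence in the window and makes one move.

It stands still in the unused rounds. Let $y_a(i)$ be its position after $i$ rounds, and let $N_a$ and $S_a$ be its numbers of moves and skips. Then

$$W\le N_a\le\rho W,\qquad N_a+\rho S_a\le n_a.\tag{13}$$

Let $\pi$ be the distribution on $\mathcal A$ with $\pi_a$ proportional to $1/N_a$. By (13), $\pi_a\le\rho/r\le\Delta^{-J-3}$.

At each time $i$, divide $(0,1]$ into intervals of lengths $\pi_a$, arranged in increasing order of $y_a(i)$. A *random rank* of $a$ at time $i$ is $\lceil G\xi\rceil$, where $\xi$ is uniform in the interval of $a$.

To draw the arc $e_i$, draw its *owner* $a$ from $\pi$. Its tail and head are random ranks of $a$ at times $i-1$ and $i$, so each is uniform on $[G]$. Its letter and cost depend on round $i$ of the owner's trajectory:

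- for a move, the arc carries $a$ and costs $P_a/(6\ell)$;
- for a skip, it carries no letter and costs $1$;
- otherwise, it carries no letter and costs $0$.

These costs lie in $[0,1]$, because $\gamma_au_a\le\Psi_a$ and $\beta\le1/2$ imply $0\le P_a\le2\Psi_a$.

Apply Lemma 6, and let $a_i$ be the owner of the $i$th selected arc. If there is no break after that arc, then $y_{a_{i+1}}(i)\le y_{a_i}(i)$, so a retreat joins the two rounds. At a break, a retreat or one skip within two consecutive windows joins them. With an initial skip and a final retreat, we obtain a route across $R$ such that

$$\sum_{a\in X}P_a+6\ell k\le\sum_{a\in\mathcal A}\pi_a(N_aP_a+6\ell S_a)+6\ell(J+3).$$

Put $\Theta=\beta D-(6J+21)\ell$. Since $\pi_a$ is proportional to $1/N_a$, comparison with (12) gives

$$\sum_{a\in\mathcal A}P_a>\sum_{a\in\mathcal A}\frac{\Theta-6\ell S_a}{N_a}.\tag{14}$$

*Step 5: Averaging over the regions.* By (11), $(6J+21)/W\le(x/2)^p$ when $C_1$ is large. For $a\in\mathcal A$ we have $u_a\Psi_a\le1-(x/2)^p$. Therefore

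$$0<\beta d_a\Psi_a\le\beta D\big(1-(x/2)^p\big)\le\Theta\le W\ell.\tag{15}$$

The choice of $\rho$ gives $\rho\Psi_a^2\ge6\ell^2$, and so $\rho\Psi_a^2/\Theta\ge6\ell/W\ge6\ell/N_a$. The inequality of arithmetic and geometric means and (13) now yield

$$\frac{\Theta-6\ell S_a}{N_a}\ge2\Psi_a-\frac{\Psi_a^2(N_a+\rho S_a)}{\Theta}\ge2\Psi_a-\frac{\Psi_a^2n_a}{\Theta}.$$

Average (14) over the $\nu$ regions. The number $\Theta$ is the same for all of them, and the average of $n_a$ is at most $\beta d_a$. So the left side averages to at most $\sum_{a\in\mathcal A}\Psi_a$. By (15), the right side averages to at least $\sum_{a\in\mathcal A}\Psi_a$. This contradicts the strict inequality in (14). ∎

We are now ready to prove (1), in a form that needs only upper bounds on the block sizes.

**Theorem 8.** For every finite $p\ge1$ there is a constant $C_p$ such that, for every train and all real numbers $m_a\ge|B_a|$,

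$$k_{\rm opt}\le t+1-\sum_a\frac1{m_a}+C_p\Big(\sum_am_a^{-p}\Big)^{1/p}.$$

*Proof.* The $\ell_p$-norm does not increase with $p$. It therefore suffices to prove the bound for the norm $N=(\sum_am_a^{-p-1})^{1/(p+1)}$, where $p\ge2$ is an integer.

Let $s=t+1-k_{\rm opt}$. By Lemma 1, $w^s$ is complete, and letter $a$ occurs in it at most $sm_a$ times. Apply Lemma 7 with $D=s/N$. Since $\Psi$ is decreasing and $\Psi(u)\ge1/u-u^{-p-1}$,

$$\frac1N\sum_a\frac1{m_a}-1\le\sum_a\Psi(Nm_a)\le\frac sN+C.$$

Thus $s\ge\sum_a1/m_a-(C+1)N$. ∎

Together with Example 2, this determines the worst case for a list of block sizes whenever $H-(\lceil H\rceil-1)$ exceeds the error term in (1). It is then exactly $t+1-\lceil H\rceil$.

If the smallest block has size $m_0$, the error term is at most $C_pH^{1/p}m_0^{-1+1/p}$. For a suitable $p$, it tends to $0$ with growing $t$ whenever $m_0$ is at least a fixed positive power of $t$. Example 3 with $s=1$ shows that an error term of order $1/m_0$ is necessary, even when $H<2$.

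When only $n$ and $t$ are prescribed, the dependence on $H$ can be removed.

**Theorem 9.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that (2) holds for all $n\ge t\ge1$.

*Proof.* The lower bound was proved in Example 2. For the upper bound, take any train. For each size $x\in\{m,m+1\}$ that occurs, set aside $yx+1$ blocks of that size, with $y\ge0$ as large as possible. By (3) they save $y$ tracks, and their $g$-values sum to $y+1/x$. Fewer than $2m$ blocks of these two sizes remain.

Let $N$ be the number of blocks of all other sizes. Put $m_a=\max\{|B_a|,m/3\}$. Each of these $N$ blocks satisfies

$$\frac1{m_a}-g(|B_a|)\ge\frac1{3m^3}.$$

Indeed, if $|B_a|<m/3$, the left side is at least $3/m-2/(m+1)$. Otherwise, by (4), it is at least $2/(m(m+1)(m+2))$.

Apply Theorem 8 to the blocks that were not set aside, if there are any, and add the savings. We obtain

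$$t+1-k_{\rm opt}\ge h-\frac2m+\frac N{3m^3}-\frac{3C_p(N+2m)^{1/p}}m.$$

Take $p=\max\{2,4/\varepsilon\}$. If $N$ exceeds a suitable constant times $m^4$, the last two terms have a nonnegative sum. Otherwise the last term is $O(m^{4/p-1})$. In both cases, the integer $t+1-k_{\rm opt}$ is at least $h-C_\varepsilon m^{\varepsilon-1}$. ∎

## V. Numerical Comparison

Table I compares $U$ with the lower bound of Example 2 and the upper bound of Theorem 4. The entries are evaluations of the formulas, not experimental results. The first four rows use parameter values from [1].

**Table I.** The bound $U$ and the range in which $U^*(n,t)$ lies.

| $n$ | $t$ | $U$ | $h$ | Lower bound | Upper bound |
|---|---|---|---|---|---|
| 50 | 11 | 11 | 49/20 | 9 | 10 |
| 50 | 13 | 13 | 41/12 | 10 | 11 |
| 50 | 15 | 13 | 55/12 | 11 | 12 |
| 75 | 15 | 15 | 3 | 13 | 14 |
| 1000 | 250 | 250 | 125/2 | 188 | 189 |

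For $n=4t$ we have $U=t$, whereas $U^*(n,t)=3t/4+O(1)$. For $n\ge t^2$ we have $h\le1$, so $U^*(n,t)=U=t$. In particular, no bound in terms of $n$ and $t$ improves on $U$ for the instances of [1] with $n\ge300$.

We conclude this section by showing that the correction term in (2) is needed. Let $t\ge4$ and $n=t(t-1)$, so that $m=t-1$ and $h=1+1/m$. Newey's complete word [7] has length $t^2-2t+4\le n$, and it stays complete when padded to length $n$. By Lemma 1, $U^*(n,t)=t$, while $t+1-\lceil h\rceil=t-1$. So $C_\varepsilon m^{\varepsilon-1}$ cannot be replaced by anything smaller than $1/m$.

## VI. Conclusions

The number of tracks that can always be saved in the TMP is governed by the sum of the reciprocals of the block sizes. For every list of sizes, evenly spaced blocks give the worst case, up to rounding and the error term in (1). For given $n$ and $t$, the best possible replacement for the bound $U$ of [1] is now confined to an interval of length $7/3$. It is known exactly unless $h$ lies just above an integer.

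We have not shown that $k_{\rm opt}\le t-H+O(1)$ for every list of block sizes, and we leave this open. If it is true, Example 3 shows that the constant is at least $2$.
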